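# On the cost of approximate domain optimization for polynomial criteria on a ball

Claude

*Autonomous unpublished manuscript*

**Abstract—** Random search finds an approximate domain optimizer with residual domain $\alpha$ at a cost of order $1/\alpha$. We ask whether this cost is necessary when the criterion is a polynomial on the Euclidean ball of $\mathbb R^n$. The answer changes between degrees three and four. For every cubic criterion with values in $[0,1]$, a deterministic algorithm reaches value imprecision $\epsilon$ in $\mathrm{poly}(n,1/\epsilon)\exp(O(\log^2(1/\alpha)/n))$ real arithmetic operations. Polynomial cost therefore suffices for $\alpha=\exp(-\sqrt{n\log n})$. For quartic criteria, reaching $\alpha=\exp(-n^\zeta)$ is NP-hard for every $\zeta\in(0,1)$, and under the gap exponential time hypothesis it costs at least a fixed power of $1/\alpha$. For every fixed degree, a randomized algorithm attains a power strictly smaller than one.

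## I. Introduction

Maximizing a polynomial over a ball is tractable in degree two [7] and NP-hard from degree three on [6]. One way to relax the problem is the approximate domain optimizer of Lecchini-Visintini, Lygeros and Maciejowski [1], [2], which builds on work of Vidyasagar [3]. A point is accepted if the points that beat it by more than $\epsilon$ fill at most a fraction $\alpha$ of the domain.

The exponent of the sampling distribution in [1] needs to grow only like $\log(1/\alpha)$. The general bounds on the work needed to sample from it, however, are powers of $1/\alpha$. Independent uniform sampling needs of order $1/\alpha$ points, and for unstructured criteria this dependence cannot be improved [4], [5]. With polynomial effort, these methods guarantee only a polynomially small residual domain.

We ask whether algebraic structure alone, with no concavity, removes this barrier. For polynomials on the ball the answer is as follows, up to factors polynomial in $n$ and $1/\epsilon$.

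| Degree | Cost of residual domain $\alpha$ |
|---|---|
| at most 2 | independent of $\alpha$ (classical [7]) |
| 3 | at most $\exp(O(\log^2(1/\alpha)/n))$ |
| fixed $d\ge4$ | at most $\alpha^{-(1-c_d)}$ with $c_d>0$; at least $\alpha^{-c}$ with $c>0$ in the worst case, under Gap-ETH |

The main result is the cubic case. Although the problem is NP-hard, one can deterministically find, at polynomial cost, a point that is at most $\epsilon$ worse than all but a stretched exponential fraction of the domain. To our knowledge no such guarantee was known for general cubics.

Section II fixes the setting and states this result (Theorem 1). Section III proves it and shows that a polynomial improvement of $\log(1/\alpha)$ would improve the known approximation ratios for cubic forms. Section IV treats higher degrees (Theorems 2 and 3).

## II. Approximate domain optimizers of polynomials

We write $\lambda$ for Lebesgue measure, $|\cdot|$ for the 2-norm, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ for the Frobenius and operator norms of multilinear forms. A cubic form $C(x)$ is identified with the symmetric trilinear form satisfying $C(x,x,x)=C(x)$. The letter $K$ denotes absolute constants that may change from line to line. Throughout, $n\ge2$, $\alpha,\epsilon\in(0,1)$ and $\sigma\in(1/2,1)$.

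*Assumption 1:* $\Theta$ is the closed unit ball of $\mathbb R^n$, and $U:\Theta\to[0,1]$ is a polynomial of degree at most $d$, where $d$ is fixed.

Unless stated otherwise, $U$ is given by its coefficients.

*Definition 1 ([1]):* The set $\Theta(\epsilon,\alpha)$ of approximate domain optimizers with value imprecision $\epsilon$ and residual domain $\alpha$ consists of those $\hat\theta\in\Theta$ for which
$$\lambda\{\theta\in\Theta\mid U(\theta)>U(\hat\theta)+\epsilon\}\le\alpha\lambda(\Theta).$$

Upper bounds count real arithmetic operations. Elementary functions and Gaussian random numbers have unit cost, symmetric eigendecompositions have polynomial cost, and rounding errors are not tracked. Hardness statements refer to the Turing model. We use the following consequence of [8].

*Fact 1:* For each $d$ there is $D=D(d)\ge2$ such that a polynomial of degree at most $d$, with values in $[0,1]$ on the unit ball of $\mathbb R^k$, can be maximized there to within $\epsilon$ in $D^k\,\mathrm{poly}(1/\epsilon)$ operations.

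**Theorem 1:** Under Assumption 1 with $d=3$, a deterministic algorithm finds a point of $\Theta(\epsilon,\alpha)$ in
$$\mathrm{poly}(n,1/\epsilon)\,\exp\!\Big(\frac{K\log^2(1/\alpha)}{n}\Big)$$
operations.

The last factor is $\alpha^{-o(1)}$ whenever $\log(1/\alpha)=o(n)$. It matters that $\alpha$ is not tied to $\epsilon$. Concentration of measure gives a typical point a residual domain $e^{-\Omega(\epsilon^2n)}$, which says nothing for $\epsilon\ll n^{-1/2}$. A cubic such as $\theta_1^3$ has typical fluctuations of order only $n^{-3/2}$.

The result extends to the expected value criteria of [1].

**Corollary 1:** Let $U(\theta)=\int u(x,\theta)P(dx;\theta)$, with $u\in[0,1]$, satisfy Assumption 1 with $d=3$ and unknown coefficients. Then Theorem 1 holds with confidence $\sigma$, after $\mathrm{poly}(n,1/\epsilon)\log\frac1{1-\sigma}$ extractions of $x$.

*Proof:* A monomial involves at most three variables. Its coefficient is therefore a fixed linear combination of the values of $U$ on a fixed grid in a coordinate subspace. By Hoeffding's inequality, the stated number of extractions gives a cubic $\hat U$ with $\sup_\Theta|\hat U-U|\le\epsilon/4$ with probability at least $\sigma$. Apply Theorem 1 to $(\hat U+1)/3$ with imprecision $\epsilon/6$. ∎

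## III. Cubic criteria

The core of the proof is a problem on the unit sphere. Given a cubic polynomial $G$, we must either find a point where $G$ is nearly nonpositive, or guarantee that $G$ is nearly nonnegative outside a very small set.

On the sphere we can write $G=M+C$, with $M$ a quadratic form and $C$ a cubic form, by multiplying the constant and linear terms by $|x|^2$. Nonnegativity at $\pm x/|x|$ then means $|C(x)|\le M(x)|x|$. The algorithm tests this inequality at a list of points. If all tests pass, $C$ is dominated by $M$ on most of the sphere, except for one linear term. A conformal change of variables gives that term a favourable sign.

### A. A tail bound

Let $M$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. Fix integers $b\le m<n$ with $b$ dividing $m$. Split the eigenvectors into consecutive groups of size $b$, the last possibly shorter. Call their spans $E_1,E_2,\dots$ *blocks*.

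The projections of $x$ onto $E_j$, onto the earlier blocks and onto the later blocks are $x_j$, $x_{<j}$ and $x_{>j}$. Sums of blocks are written $E_{\le j}$, and so on. The *head* $H$ is the span of $e_1,\dots,e_m$ and the *tail* is $T=H^\perp$. Define $a\in\mathbb R^n$ by
$$a\cdot x=\sum_{i>m}C(e_i,e_i,x).\tag{1}$$
When $M$ is positive definite, put $\|x\|=M(x)^{1/2}$.

**Lemma 1:** Suppose that $M$ is positive definite and that, for all $u,w\in\mathbb R^n$ and all $v$ lying in a single block,
$$|C(u,v,w)|\le36\max\{|u|\,\|v\|\,\|w\|,\ \|u\|\,|v|\,\|w\|,\ \|u\|\,\|v\|\,|w|\}.\tag{2}$$
Then a standard Gaussian vector $g\in\mathbb R^n$ satisfies
$$|C(g)-3a\cdot g|\le K\frac m{\sqrt b}\,M(g)$$
with probability at least $1-Ke^{-m/16}$.

The maximum in (2) places the Euclidean norm on the vector with the smallest Rayleigh quotient $M(x)/|x|^2$.

We need Latała's estimate for Gaussian chaoses [9], in the form given for general polynomials in [10]. Combined with Markov's inequality, it gives the following.

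*Fact 2:* Let $z$ be standard Gaussian in a Euclidean space with orthonormal basis $(e_i)$. Let $A$ and $B$ be symmetric bilinear and trilinear forms, and let $q\ge2$. Each of the following holds with probability at least $1-e^{-q}$:
$$|A(z,z)-\operatorname{tr}A|\le K\big(\sqrt q\|A\|_F+q\|A\|_{op}\big),$$
$$\Big|B(z)-3\sum_iB(e_i,e_i,z)\Big|\le K\Big(\sqrt q\|B\|_F+q\sup_{|u|=1}\|B(u,\cdot,\cdot)\|_F+q^{3/2}\|B\|_{op}\Big).$$

*Proof of Lemma 1:* Write $g=y+z$ with $y\in H$ and $z\in T$. Let $S=\sum_i\min(\mu_i,\mu_m)$, and let $\nu_j$ be the largest eigenvalue in block $j$. For every tail block but the first, $\nu_j$ is at most the mean eigenvalue of the preceding block. Hence
$$\mu_m\le S/m,\qquad\sum_{j\text{ tail}}\nu_j\le\mu_m+\frac1b\sum_{i>m}\mu_i\le S/b.\tag{3}$$
Since $\sum_i\min(\mu_i,\mu_m)^2\le S^2/m$, the lower tail bound for weighted chi-square variables [11, Lemma 1] gives
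$$\mathbb P(M(g)<S/2)\le e^{-m/16}.\tag{4}$$
Sorting each triple of blocks by its middle member gives the identity
$$C(x)=\sum_j\big[C(6x_{<j}+3x_j,\,x_j,\,x_{>j})+C(3x_{<j}+x_j,\,x_j,\,x_j)\big].\tag{5}$$

*Step 1: at least two arguments in the head.* The sum $C(y)+3C(y,y,z)$ is the part of (5) in which $j$ is a head block.

Fix such a $j$, and take $u\in E_{\le j}$ and $v\in E_j$ with $\|u\|=\|v\|=1$. By (2), $C(u,v,g_{>j})$ is a centered Gaussian variable with standard deviation at most $36$. Take $1/4$-nets for $u$ and $v$, each of size at most $9^m$, and a union bound over the nets and over $j$. With probability at least $1-e^{-m}$,
$$|C(u,v,g_{>j})|\le K\sqrt m\,\|u\|\,\|v\|$$
for all head blocks $j$ and all $u\in E_{\le j}$, $v\in E_j$. The first terms of (5) then sum in absolute value to at most
$$K\sqrt m\,\|y\|\sum_{j\text{ head}}\|g_j\|\le K\frac m{\sqrt b}\|y\|^2.$$
By (2), the second terms sum in absolute value to at most
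$$K\|y\|\sum_{j\text{ head}}\|g_j\|\,|g_j|\le K\|y\|^2|y|.$$
With probability at least $1-e^{-m}$ we have $|y|\le K\sqrt m\le Km/\sqrt b$. On these events,
$$|C(y)+3C(y,y,z)|\le K\frac m{\sqrt b}\|y\|^2.\tag{6}$$

*Step 2: one argument in the head.* Put $\|u\|_*=\|u\|$ for $u\in H$, and $\|u\|_*^2=\sum_j\nu_j|u_j|^2$ for $u\in T$. Let $j$ be a tail block, $v\in E_j$, $w\in E_{\ge j}$, and let $u$ lie in $H$ or in $T\cap E_{\le j}$. The Rayleigh quotients of $v$ and $w$ are at most $\nu_j$, and $\|u\|_*\ge\max(\|u\|,\sqrt{\nu_j}|u|)$. So (2) gives
$$|C(u,v,w)|\le36\sqrt{\nu_j}\,\|u\|_*\,|v|\,|w|.\tag{7}$$

Fix $u\in H$ with $\|u\|=1$, and let $A$ be the restriction of $C(u,\cdot,\cdot)$ to $T$. Its trace is $a\cdot u$. For $e_i\in E_j$, (7) bounds the squared norm of the part of row $i$ lying in $E_{\ge j}$ by $K\nu_j$. Symmetry and (3) give $\|A\|_F^2\le KS$. Moreover, for $w\in T$,
$$|A(w,w)|=\Big|\sum_jA(w_j,w_j+2w_{>j})\Big|\le K|w|\sum_j\sqrt{\nu_j}|w_j|\le K\sqrt{S/b}\,|w|^2.$$
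Apply Fact 2 with $q=3m$ to each $u$ in a $1/2$-net of size at most $5^m$. By linearity in $u$, with probability at least $1-e^{-m}$,
$$|C(y,z,z)-a\cdot y|\le K\frac m{\sqrt b}\sqrt S\,\|y\|.\tag{8}$$

*Step 3: no argument in the head.* For $u,v,w\in T$ define
$$R(u,v,w)=\sum_j\big[C(6u_{<j}+3u_j,v_j,w_{>j})+C(3u_{<j}+u_j,v_j,w_j)\big].$$
By (5), the restriction $B$ of $C$ to $T$ is the symmetrization of $R$. By (7),
$$|R(u,v,w)|\le K\|u\|_*\,N(v)\,|w|,\qquad N(v)=\sum_j\sqrt{\nu_j}|v_j|.$$
From (3) we have
$$\|u\|_*\le\sqrt{S/m}\,|u|,\qquad N(v)\le\sqrt{S/b}\,|v|,\qquad\sum_{i>m}\|e_i\|_*^2=\sum_{i>m}N(e_i)^2\le S.$$
It follows that $\|R\|_{op}\le KS/\sqrt{mb}$ and $\|R\|_F^2=\sum_{i,k}|R(e_i,e_k,\cdot)|^2\le KS^2$. For a unit vector $v\in T$, placed in each of the three positions,
$$\sum_i|R(v,e_i,\cdot)|^2\le\frac{KS^2}m,\quad\sum_i|R(e_i,v,\cdot)|^2\le\frac{KS^2}b,\quad\sum_i|R(\cdot,e_i,v)|^2\le\frac{KS^2}m.$$
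Thus the three norms of $B$ in Fact 2 are at most $KS$, $KS/\sqrt b$ and $KS/\sqrt{mb}$. With probability at least $1-e^{-3m}$,
$$|C(z)-3a\cdot z|\le K\frac m{\sqrt b}S.\tag{9}$$

Finally, $\|y\|^2\le M(g)$, and $S\le2M(g)$ outside the event in (4). Adding (6), three times (8), and (9) proves the lemma. ∎

### B. Recentering the sphere

The term $a\cdot g$ cannot be ignored. If $G(x)=(e\cdot x-n^{-1/2})^2$ for a unit vector $e$, the odd part cancels the even part at a typical value of $e\cdot x$. We handle it with a Möbius transformation, an idea that goes back to Hersch's balancing argument [12]. Here the transformation must stay close to the identity, or it would distort the measure too much.

Let $L$ be a Lorentz transformation of $\mathbb R^{1+n}$ preserving the cone $\{(x_0,x):x_0=|x|\}$. Write its first row as $(L_{00},\ell)$, so that $|\ell|^2=L_{00}^2-1$. For $|x|=1$ write
$$L(1,x)=\omega_L(x)\,(1,\phi_L(x)),\qquad\omega_L(x)=L_{00}+\ell\cdot x>0.$$
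Then $\phi_L$ is a bijection of the sphere. Differentiating and taking Lorentz norms gives $|d\phi_L|=|dx|/\omega_L$, so its Jacobian is $\omega_L^{-(n-1)}$.

The function $G_L=\omega_L^3\cdot(G\circ\phi_L)$ is again a cubic polynomial on the sphere, since it is the homogenization of $G$ evaluated at $L(1,x)$. Write $G_L=M_L+C_L$ as before, and let $a_L$ be the corresponding vector (1).

**Lemma 2:** Let $|G|\le1$ on the sphere, $\eta\in(0,1)$ and $1\le m<n$. In $\mathrm{poly}(n,1/\eta)$ operations one can find $L$, and an ordered eigenbasis of $M_L$, with the following properties. Here $\xi$ is uniform on the sphere and $X=\phi_L^{-1}(\xi)$.

1. $1/2\le\omega_L^3\le2$.
2. $\mathbb P(X\in F)\le e^{m/64}\,\mathbb P(\xi\in F)^{1/2}$ for every Borel set $F$.
3. $\mathbb P(3a_L\cdot X/n<-\eta/4)\le e^{-m/640}$.

*Proof:* Set $\delta=m/(160n)$, $\kappa=65/\delta^2$, and
$$\Psi(L)=\frac1n\sum_{i>m}\mu_i(M_L)+\kappa\,(L_{00}-1-\delta)_+^2.$$
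For $h\in\mathbb R^n$ let $B_h=\exp\begin{pmatrix}0&h^T\\h&0\end{pmatrix}$. This is a Lorentz transformation, and $B_h(1,x)=(1+h\cdot x,\,x+h)+O(|h|^2)$.

Suppose $L_{00}\le2$ and $|h|\le1/10$. Then $G_L$, $M_L$ and $C_L$ are bounded by $64$ on the sphere. On the cone, the homogenization of $G_L$ equals $x_0M_L(x)+C_L(x)$. Therefore, uniformly on the sphere and with an absolute constant,
$$G_{LB_h}(x)=G_L(x)+(h\cdot x)M_L(x)+3C_L(x,x,h)+O(|h|^2).$$
Taking even parts gives $M_{LB_h}=M_L+3C_L(\cdot,\cdot,h)+O(|h|^2)$ in operator norm. The sum of the $n-m$ smallest eigenvalues of this form is at most its trace on the tail of $M_L$. Also $(LB_h)_{00}=L_{00}+\ell\cdot h+O(|h|^2)$. So, for an absolute constant $K_1\ge1$,
$$\Psi(LB_h)\le\Psi(L)+q\cdot h+K_1\kappa|h|^2,\qquad q=\frac3na_L+2\kappa(L_{00}-1-\delta)_+\,\ell.\tag{10}$$

Start from the identity, where $\Psi\le1$. While $|q|>\eta/4$, replace $L$ by $LB_h$ with $h=-\eta q/(8K_1\kappa|q|)$. Each step lowers $\Psi$ by at least $\eta^2/(64K_1\kappa)$.

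The bound $L_{00}\le1+2\delta$ is preserved. Indeed, after one step $L_{00}\le2$, so the first term of $\Psi$ is at least $-64$. The penalty is then at most $65$, which restores the bound. Hence the descent stops within $O(n^2/\eta^2)$ steps.

At the final $L$ we have $|\ell|^2\le5\delta\le1/32$, which gives property 1.

The density of $X$ with respect to the uniform law is $\omega_L^{-(n-1)}$. We have $1/\omega_L(X)=\omega_{L^{-1}}(\xi)=L_{00}+\ell'\cdot\xi$ for a vector with $|\ell'|=|\ell|$. Since $\mathbb Ee^{v\cdot\xi}\le e^{|v|^2/(2n)}$, the squared $L^2$ norm of the density is
$$\mathbb E(L_{00}+\ell'\cdot\xi)^{n-1}\le\exp(2\delta n+n|\ell|^2/2)\le e^{m/32}.$$
The Cauchy–Schwarz inequality gives property 2.

By (10) and $|q|\le\eta/4$, the event in property 3 requires both $L_{00}>1+\delta$ and $\ell\cdot X>0$. The density of $X$ is then at most $(1+\delta)^{-(n-1)}\le e^{-m/640}$ on that event. ∎

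### C. Generation of the optimizer

To *test* a nonzero vector $x$ means to evaluate $G$ at the two points $\phi_L(\pm x/|x|)$. If either value is at most $\eta$, the algorithm stops and returns that point. For $s>0$ define the Euclidean norm $|x|_s=(M(x)/s+|x|^2)^{1/2}$.

**Algorithm 1 (search or certify on the sphere)**

1. Compute $L$ by Lemma 2. Set $M=M_L$ and $C=C_L$.
2. Test the eigenvector $e_n$.
3. For each power of two $s\in(\eta/4,2]$, each block $E_j$, and each $v$ in a $1/2$-net of the $|\cdot|_s$-unit sphere of $E_j$:
   - compute $u,w$ maximizing $C(u,v,w)$ subject to $|u|_s=|w|_s=1$;
   - test the nonzero vectors among $\pm u\pm v\pm w$.
4. Return "certified".

The maximization in step 3 is a singular value problem. Nets of size $K^b$ are obtained, in $|\cdot|_s$-orthonormal coordinates, by normalizing the integer points in a ball of radius $O(\sqrt b)$. The algorithm therefore costs $K^b\,\mathrm{poly}(n,1/\eta)$ operations.

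**Proposition 1:** There are absolute constants $c_0\in(0,1)$ and $K_0\ge1$ with the following property. Let $G$ be a cubic polynomial with $|G|\le1$ on the sphere, let $b$ divide $m$, and let $m^2\le c_0nb$. If Algorithm 1 returns "certified", then
$$\mathbb P(G(\xi)<-\eta)\le K_0e^{-m/640}.$$

*Proof:* Note that $m\le c_0n<n$. By property 1, every tested unit vector satisfies $M(x)\pm C(x)>\eta/2$. Step 2 thus shows that the eigenvalues of $M$ lie in $(\eta/2,2]$. Every tested vector also satisfies
$$|C(x)|\le M(x)|x|\le s|x|_s^3.$$
The polarization identity
$$C(u,v,w)=\frac1{48}\sum_{\tau\in\{\pm1\}^3}\tau_1\tau_2\tau_3\,C(\tau_1u+\tau_2v+\tau_3w)$$
bounds each maximum computed in step 3 by $27s/6$. Passing from the net to the whole block at most doubles this bound. Hence
$$|C(u,v,w)|\le9s\,|u|_s|v|_s|w|_s$$
for all $u,w$, all $v$ in a block, and every listed $s$.

Given such nonzero $u,v,w$, let $r$ be the least of their Rayleigh quotients, and choose a listed $s\in(r/2,r]$. Each of the three vectors satisfies $|x|_s^2\le2\|x\|^2/s$. Therefore
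$$|C(u,v,w)|\le36\,r^{-1/2}\|u\|\,\|v\|\,\|w\|,$$
which is (2). So Lemma 1 applies.

We also have $|g|^2\ge n/2$ with probability at least $1-e^{-n/16}$. Choose $c_0$ so that the factor $Km/\sqrt b$ of Lemma 1 is at most $\sqrt{n/2}$. With probability at least $1-Ke^{-m/16}$,
$$|g|^3G_L(g/|g|)=|g|M(g)+C(g)\ge3a_L\cdot g\quad\text{and}\quad|g|^2\ge n/2.$$
Since $g/|g|$ is uniform on the sphere, the set
$$F=\{x:G_L(x)<\min(0,\,6a_L\cdot x/n)\}$$
has uniform probability at most $Ke^{-m/16}$. By properties 2 and 3, $G_L(X)\ge-\eta/2$ except with probability $Ke^{-m/64}+e^{-m/640}$. When this inequality holds, property 1 gives $G(\xi)=G_L(X)/\omega_L(X)^3\ge-\eta$. ∎

*Proof of Theorem 1:* Let $m_0=\lceil640\log(K_0/\alpha)\rceil$, so that $m_0^2/n=O(1+\log^2(1/\alpha)/n)$. If $m_0>c_0n/4$, apply Fact 1 to the whole ball. Its cost factor is $D^n=\exp(O(m_0^2/n))$, as required.

Otherwise put $b=\lceil4m_0^2/(c_0n)\rceil\le m_0$, and let $m$ be a multiple of $b$ in $[m_0,2m_0]$. Then $m^2\le c_0nb$. Set $\eta=\epsilon/8$. For all $\rho,t\in[0,1]$ that are multiples of $\eta$, run Algorithm 1 on
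$$G(x)=t-U(\rho x).$$
Each returned point $x$ gives a candidate $\rho x$ with $U(\rho x)\ge t-\eta$. Let $\hat\theta$ be the best among these candidates and the origin. The total cost is as stated.

If $U(\hat\theta)+2\eta>1$ there is nothing to prove. Otherwise take the grid value $t\in(U(\hat\theta)+\eta,\,U(\hat\theta)+2\eta]$. Every run with this $t$ returned "certified", since a returned point would have beaten $\hat\theta$. So for every grid radius $\rho$,
$$\mathbb P\big(U(\rho\xi)>U(\hat\theta)+3\eta\big)\le\alpha.$$
By Markov's inequality for polynomials, $U$ is $9/2$-Lipschitz along each diameter. The same bound therefore holds at every radius, with $3\eta$ replaced by $8\eta=\epsilon$. Integrating in polar coordinates gives $\hat\theta\in\Theta(\epsilon,\alpha)$. ∎

### D. Related methods

Ranking a solution against all feasible solutions is known in combinatorial optimization as domination analysis [13]. For example, Alon, Gutin and Krivelevich [14] deterministically find solutions of Max-Cut and Max-$r$-SAT that are no worse than a constant fraction of all assignments.

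For polynomials on the ball, the guarantees we know of concern values. For an inhomogeneous cubic, He, Li and Zhang [15] exceed the minimum by an $\Omega(n^{-1/2})$ fraction of the range. Such a guarantee does not control the residual domain. For $U=1-\theta_1^2$ it is met by points that are worse than almost the whole ball.

For cubic *forms* in $m$ variables, the best ratio known to us in time $2^{O(b)}\mathrm{poly}(m)$ is $O(\sqrt{m/b})$; see So [16] for $b\asymp\log m$ and Hsieh, Kothari, Pesenti and Trevisan [17] in general. The use of nets and singular vectors in step 3 comes from this literature. Theorem 1 contains this whole trade-off, as we now show.

**Lemma 3:** Let $n\ge8m$ and let $\theta$ be uniform on $\Theta$. The density of $s=\sqrt n\,(\theta_1,\dots,\theta_m)$ is at least $e^{-Km}$ on $\{|s|\le2\sqrt m\}$.

*Proof:* With $v_i$ the volume of the unit ball of $\mathbb R^i$, the density is
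$$n^{-m/2}\,\frac{v_{n-m}}{v_n}\,(1-|s|^2/n)^{(n-m)/2}.$$
Use $v_{i-1}/v_i\ge\sqrt{i/(2\pi)}$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. ∎

**Proposition 2:** Let $m\ge2$ and $n\ge8m$. A cubic form on $\mathbb R^m$ can be maximized over the unit sphere to within a factor $8\sqrt{n/m}$ using $O(\log m)$ approximate domain optimizers of cubic criteria on the ball of $\mathbb R^n$, with $\alpha=e^{-Km}$ and $\epsilon=n^{-3/2}/32$.

*Proof:* Normalize the form by $\|C\|_F=1$. By Banach's theorem on symmetric forms, its maximum $c^*$ equals $\|C\|_{op}$, so $m^{-3/2}\le c^*\le1$. Put $r=\sqrt{m/n}$ and $y=(\theta_1,\dots,\theta_m)$. For each power of two $\beta\in[m^{-3/2}/2,1]$ consider
$$U(\theta)=\tfrac12+\tfrac14\big(C(y)-\tfrac14\beta r|y|^2\big).$$
One of these values satisfies $\beta\le c^*\le2\beta$. For this value, suppose that $r\le|y|\le2r$ and that $y/|y|$ is within $1/12$ of a fixed maximizer. Then $C(y)\ge\frac34\beta|y|^3$, and so $U(\theta)\ge\frac12+2\epsilon$.

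By Lemma 3 these points fill more than a fraction $e^{-Km}$ of $\Theta$, for a suitable $K$. An approximate domain optimizer must therefore have $U(\hat\theta)>1/2$. This implies $C(\hat y/|\hat y|)>\beta r/4\ge c^*r/8$. ∎

For $1\le b\le m$, taking $n=8\lceil m^2/b\rceil$ in Theorem 1 recovers the ratio $O(\sqrt{m/b})$ at cost $2^{O(b)}\mathrm{poly}(m)$. Conversely, reaching $\alpha=\exp(-n^\zeta)$ at polynomial cost for some $\zeta\in(1/2,1)$ would give the ratio $O(m^{(1-\zeta)/(2\zeta)})$, a polynomial improvement on $\sqrt m$.

## IV. Criteria of higher degree

We first show that the cost $1/\alpha$ can be improved by a power in every fixed degree. The method optimizes over random subspaces, as Barvinok [18] and Cartis, Massart and Otemissov [19] do for value guarantees. Each added dimension multiplies the work by a constant. While the dimension is a small multiple of $\log(1/\alpha)$, it multiplies the guaranteed probability of success by a larger constant.

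**Theorem 2:** For every $d$ there is $c_d>0$ such that, under Assumption 1, a point of $\Theta(\epsilon,\alpha)$ can be found with probability at least $\sigma$ in
$$\mathrm{poly}(n,1/\epsilon)\,\alpha^{-(1-c_d)}\log\frac1{1-\sigma}$$
operations. The polynomial may depend on $d$.

*Proof:* Choose $t$ with $\lambda\{U>t\}\le\alpha\lambda(\Theta)\le\lambda\{U\ge t\}$. The cone generated by $\{U\ge t\}\setminus\{0\}$ has Gaussian measure at least $\alpha$. Let $A$ be a subset of it with measure exactly $\alpha$. If a linear subspace meets $A$, then maximizing $U$ to within $\epsilon$ on its intersection with $\Theta$ gives a point of $\Theta(\epsilon,\alpha)$.

With $D$ from Fact 1, set
$$p=\log(1/\alpha),\qquad\beta=D^{-4}/2,\qquad k=1+\lfloor p\beta/(4\log D)\rfloor.$$
Let $\Gamma$ be a standard Gaussian $n\times k$ matrix. Let $Z$ be the fraction of unit vectors $z\in\mathbb R^k$ with $\Gamma z\in A$, so that $\mathbb EZ=\alpha$.

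Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^k$. By hypercontractivity [20], two $\rho$-correlated standard Gaussian vectors both lie in $A$ with probability at most
$$\alpha^{2/(1+|\rho|)}\le\alpha e^{-p(1-|\rho|)/2}.$$
The standard bound for spherical caps gives $\mathbb P(1-|\rho|\le\beta)\le(2\beta)^{(k-1)/2}$. Hence
$$\mathbb EZ^2\le\alpha\big(e^{-p\beta/2}+(2\beta)^{(k-1)/2}\big)\le2\alpha D^{-2(k-1)}.$$
The range of $\Gamma$ therefore meets $A$ with probability at least $(\mathbb EZ)^2/\mathbb EZ^2\ge\alpha D^{2(k-1)}/2$.

One trial costs $D^k\mathrm{poly}(n,1/\epsilon)$. Repeat independently and keep the best point. Apart from the polynomial and confidence factors, the total cost is of order $\alpha^{-1}D^{-k}\le\alpha^{-1}e^{-p\beta/4}$. Take $c_d=\beta/4$. ∎

From degree four on, the power cannot be made arbitrarily small under a standard hypothesis. *Gap 3-SAT* with gap $\gamma$ asks to distinguish satisfiable 3-CNF formulas in $m$ variables from those in which every assignment violates at least a fraction $\gamma$ of the clauses. It is NP-hard for some $\gamma>0$ [21]. The randomized *gap exponential time hypothesis* (Gap-ETH) [22], [23] states that, for some $\gamma,c'>0$, no randomized algorithm solves it in time $O(2^{c'm})$.

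**Theorem 3:** Fix $\zeta\in(0,1)$. Consider algorithms that, under Assumption 1 with $d=4$, return a point of $\Theta(\epsilon,\alpha)$ for $\alpha=\exp(-n^\zeta)$ with probability at least $2/3$.

1. Unless NP = RP, none runs in time $\mathrm{poly}(n,1/\epsilon)$.
2. Under Gap-ETH, none runs in time $\mathrm{poly}(n,1/\epsilon)\,\alpha^{-c}$, where $c>0$ does not depend on $\zeta$.

*Proof:* Constants in this proof may depend on $\gamma$. For a clause $Q$ let $V_Q(s)=\prod_{i\in Q}(1\mp s_i)/2$, with signs chosen so that $V_Q$ indicates violation on $\{\pm1\}^m$. Let $W$ be the average over clauses of
$$W_Q(s)=V_Q(s)+\kappa\sum_{i\in Q}(s_i^2-1)^2.$$

For real $s$ put $e=\max_{i\in Q}\big||s_i|-1\big|$. Then $|V_Q(s)-V_Q(\operatorname{sgn}s)|\le(1+e/2)^3-1$. For a sufficiently large constant $\kappa$, this is at most $\gamma/4+\kappa e^4$. Since $(s_i^2-1)^2\ge(|s_i|-1)^4$, the assignment $\operatorname{sgn}s$ violates at most a fraction $W(s)+\gamma/4$ of the clauses.

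By continuity there is a constant $\delta\in(0,1)$ such that $W\le\gamma/4$ on the cube of half-width $\delta$ around any satisfying assignment.

Substitute $s=\sqrt n(\theta_1,\dots,\theta_m)$, with $n\ge8m$. By Lemma 3, such a cube corresponds to more than a fraction $e^{-K_2m}$ of $\Theta$. Also $|W|\le K_3n^2$ on $\Theta$. Here $K_2$ and $K_3$ are constants. Let $n$ be the least perfect square with $n\ge8m$ and $n^\zeta\ge K_2m$, and set
$$U=\frac12-\frac W{2K_3n^2},\qquad\epsilon=\frac\gamma{8K_3n^2}.$$

If the formula is satisfiable, every point of $\Theta(\epsilon,\alpha)$ has $W\le\gamma/2$. Otherwise the whole cube would beat it by more than $\epsilon$. Rounding such a point gives an assignment violating at most a fraction $3\gamma/4$ of the clauses. This decides gap 3-SAT with one-sided error.

Both $n$ and $1/\epsilon$ are polynomial in $m$, and $\log(1/\alpha)\le2K_2m$ for large $m$. Both claims follow. ∎

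## V. Concluding remarks

On the ball, exact polynomial optimization becomes hard in degree three. Approximate domain optimization with a stretched exponential residual domain remains tractable in degree three (Theorem 1) and becomes hard in degree four (Theorem 3). Ahmadi and Zhang [24] found the same boundary for the different problem of finding unconstrained local minima. In every fixed degree, the cost of random sampling can be improved by a power of $1/\alpha$ (Theorem 2).

We have not shown that $\exp(-\sqrt{n\log n})$ is the best residual domain for cubics at polynomial cost. Proposition 2 only ties an improvement to progress on cubic forms. The optimal power of $1/\alpha$ in degree four and above is also undetermined. Finally, the proof of Theorem 1 uses the conformal symmetry of the sphere. It covers ellipsoids by an affine change of variables, but other domains would need a different argument.
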